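# When Does Noise-Tolerant Instance-Based Learning Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IB3 algorithm of Aha, Kibler, and Albert (1991) saves the instances it misclassifies and uses a significance test to decide which of them to trust. Its tolerance of noise has so far been supported only by experiment. We determine when it converges on noisy two-class problems in $\mathbb R^d$ with regular boundaries, including smooth, convex, and planar polygonal ones. If the instance saved at step $t$ is tested with a nondecreasing critical value $z_t$, then IB3 is consistent on all these problems if and only if $z_t\to\infty$ and $\liminf z_t^2/\log t=0$. The test must therefore become strict, but only slowly: summable significance levels can leave a small disjunct unlearned forever. Slowly varying schedules attain the optimal risk while storing a vanishing fraction of the data. With a fixed critical value $z$, as published, the excess risk is positive but obeys a dimension-free bound. Under class noise of rate $\rho$ with balanced classes, its exact order is $\rho^{\lfloor z^2\rfloor+2}$ when $z^2$ is not an integer.

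**Keywords.** Instance-based learning, IB3, consistency, noise, incremental learning, storage reduction

## 1. Introduction

Aha, Kibler, and Albert (1991) asked whether an incremental learner that keeps only specific instances can be accurate, economical, and tolerant of noise. They studied three algorithms. IB1 saves everything. IB2 saves only its mistakes, and so collects noise. IB3 also keeps a record for each saved instance, predicts with those whose records are significantly good, and discards those whose records are significantly poor. IB3 was their answer to the question, but their theorems concern only IB1 on noise-free data.

IB3 is hard to analyze because it generates its own evidence. The trusted instances determine which instances are saved and which later points test them. Those tests in turn determine which instances are trusted. Trust can be revoked, and a correctly labeled instance can be destroyed by points from across the boundary. It is not even clear that the trusted instances ever spread through the space.

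We prove that they do spread, provided that the test is sometimes wrong. Where predictions are already optimal, a correctly labeled instance is never saved. It can enter only after a noisy instance has been accepted and has caused an error. False acceptances thus cost accuracy, but they also drive refinement. Our main result (Theorem 2) identifies exactly which sequences of significance levels reconcile these effects: those that tend to zero, but are not $O(t^{-a})$ for any $a>0$.

### 1.1. History and related work

Cover and Hart (1967) found the asymptotic risk of the nearest neighbor rule, and Stone (1977) proved that voting among a growing number of neighbors is universally consistent. Storage reduction begins with Hart (1968), and noise filtering with D. L. Wilson (1972). IB3 was introduced by Aha and Kibler (1989). Wilson and Martinez (2000) compare it empirically with other reduction methods. We know of no earlier convergence theorem for it.

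Several rules that predict from one nearest prototype are now known to be consistent (Kontorovich & Weiss, 2015; Hanneke, Kontorovich, Sabato, & Weiss, 2021; Györfi & Weiss, 2021; Kerem & Weiss, 2023), some under much weaker assumptions than ours. They are batch methods in which a margin, a net, or a subsample supplies the resolution. Dasgupta and So (2024) analyze online prediction, with noise-free labels and every instance stored. Christiansen (2013) bounds the size of Hart's condensed set. These results do not address a memory that is filled and emptied according to its own performance.

Our condition on the schedule resembles Hajek's (1988) condition for simulated annealing, although we do not use his theorem. We borrow Stone's cone argument, the union bound of sample compression (Littlestone & Warmuth, 1986), and the change-of-measure method familiar from large deviations.

### 1.2. Outline of this article

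Section 2 describes the algorithm and the learning task. Section 3 proves that the acceptable instances eventually cover the space. Section 4 derives the convergence theorems, and Section 5 bounds storage. Section 6 discusses consequences and limitations.

## 2. Framework

### 2.1. Learning task

The instances $(X_t,Y_t)\in\mathbb R^d\times\{+,-\}$ are independent copies of $(X,Y)$. Let $\mu$ be the law of $X$ and $\eta_c(x)=P(Y=c\mid X=x)$. Distance is Euclidean. We write $B(x,r)$ for a closed ball and $K^r$ for the closed $r$-neighborhood of $K$. We identify a saved instance with its location.

### 2.2. The IB3 algorithm

Fix a *schedule* $0<z_1\le z_2\le\cdots$ and a constant $\kappa>0$. A saved instance has a *record* of $s$ successes in $k$ tests. An instance with label $c$ that was saved at step $i$ is *acceptable* at step $t$ if

$$s-ku>z_i\sqrt{ku(1-u)},\qquad u=u_{c,t},\tag{1}$$

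and *poor* if

$$s-kl<-\kappa z_i\sqrt{kl(1-l)},\qquad l=l_{c,t}.\tag{2}$$

These conditions say that the score interval (E. B. Wilson, 1927) for its accuracy lies above $u$ or below $l$. In particular, (1) remains true when $u$ is lowered. Since $s\le k$, it implies

$$s>z_i^2\,u/(1-u),\tag{3}$$

and (3) is also sufficient when $s=k$.

*Table 1.* Step $t$ of IB3 ($CD$ is the set of saved instances).

1. If $CD$ is empty, predict arbitrarily, save $(X_t,Y_t)$ with an empty record, and end the step.
2. The *predictor* is the acceptable instance nearest to $X_t$. If none is acceptable, draw a rank $i$ uniformly from $\{1,\dots,|CD|\}$ and use the $i$th nearest saved instance. The prediction $\hat Y_t$ is the predictor's label.
3. *Test* each saved instance that is at least as near to $X_t$ as the predictor. It succeeds if its label is $Y_t$. Drop it if its updated record is poor.
4. If $\hat Y_t\ne Y_t$, save $(X_t,Y_t)$ with an empty record.

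We allow two choices of the *reference values* $u$ and $l$.

- In *frequency mode*, $u_{c,t}$ and $l_{c,t}$ are upper and lower score endpoints, at fixed confidence levels, for the frequency of class $c$ among the labels seen when the value is used. Put $\theta_c=P(Y=c)$.
- In *majority mode*, $u_{c,t}=l_{c,t}=\theta_c=1/2$.

The published algorithm is frequency mode with a constant schedule.¹

### 2.3. Performance dimensions

Charge $2\theta_{-c}$ for misclassifying an instance of class $c$. In majority mode the resulting risk is the error probability. In frequency mode it is $4\theta_+\theta_-$ times the *balanced error*, the mean of the two within-class error rates. The optimal classifier $g$ predicts $c$ where $\eta_c>\theta_c$.

With $\Delta=|\eta_+-\theta_+|$, the mean excess risk and mean disagreement over $n$ steps are

$$\mathcal E_n=\frac1n\sum_{t\le n}E\big[2\Delta(X_t)\mathbf 1\{\hat Y_t\neq g(X_t)\}\big],\qquad D_n=\frac1n\sum_{t\le n}P\big(\hat Y_t\ne g(X_t)\big).$$

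IB3 is *consistent* if $\mathcal E_n\to0$. When $\Delta(X)>0$ almost surely, this is equivalent to $D_n\to0$. The *storage fraction* $\mathcal S_n$ is $E|CD|/n$ after step $n$. An instance at $x$ is *sound* if its label is $g(x)$, and *noisy* otherwise.

### 2.4. Regular problems

**Definition.** A problem is *regular* if there are disjoint bounded open sets $G_+,G_-$, with union $G$, such that:

- **(R1)** $X$ has a bounded density $f$ that vanishes outside $G$.
- **(R2)** On each compact subset of $G_c$ there is a $\gamma>0$ with $f\ge\gamma$ and $\theta_c+\gamma\le\eta_c\le1-\gamma$.
- **(R3)** Each compact subset of $G$ lies in a compact $F\subset G$ such that, for both $c$ and every $x\in G_c$, all points of $F$ nearest to $x$ lie in $G_c$.

Condition (R2) says that noise is present and that $g=c$ on $G_c$. It requires neither continuity nor a margin at the boundary. Condition (R3) says that $g$ is itself a nearest neighbor rule whose prototypes keep away from the boundary.

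**Proposition 1.** *Let $G=\Omega\setminus\Gamma$, where $\Omega$ is bounded, open, and convex. Then (R3) holds if $\Gamma$ is one of the following, or a finite union of such sets at positive distances from one another:*

*(a) $S\cap\Omega$, where $S$ is a closed $C^2$ hypersurface in a neighborhood of $\overline\Omega$ whose tangent plane at each point of $S\cap\overline\Omega$ meets $\Omega$;*

*(b) the boundary of a convex body contained in $\Omega$;*

*(c) a finite union of closed segments contained in $\Omega$, with $d=2$.*

*Proof.* It suffices to find, for each $h>0$, a compact $F\subset G$ in which every $p\in\Gamma$ has at least two nearest points, at distance at most $h$. Indeed, for small $h$ we can add a given compact subset of $G$ without affecting this property. If $x\in G_c$ then had a nearest point $y\in F\cap G_{-c}$, the open segment between them would meet $\Gamma$. But $y$ is the unique nearest point of every point of that open segment. For unions, keep the part of each $F$ within $h$ of its own boundary.

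(a) Let $e(p)$ be a unit normal. On $\overline\Gamma$ we have $|\langle e(p),p'-p\rangle|\le C|p'-p|^2$. Let $\Gamma_\delta=\{q\in\Gamma:\operatorname{dist}(q,\partial\Omega)\ge\delta\}$. By compactness, each tangent plane contains a point at a uniformly positive depth in $\Omega$. Moving a fraction $s$ of the way toward that point gives depth at least a constant times $s$, by convexity, and leaves $S$ by $O(s^2)$. Hence there is an $A\ge1$ such that, for small $\delta$, each $p\in\overline\Gamma$ is within $A\delta$ of $\Gamma_\delta$.

Put $\lambda=1-1/(16A^2)$ and $r(p)^2=\delta^4+\lambda\operatorname{dist}(p,\Gamma_\delta)^2$. For each $p\in\overline\Gamma$ and each nearest $q\in\Gamma_\delta$, place in $F$ the two points $y=p-\lambda(p-q)+te(p)$ with $|y-p|=r(p)$. This set is compact. Solving for $t$ gives $|t|\le\delta/4+O(\delta^2)$, so $|y-q|<\delta$ and $y\in\Omega$. For $p'\in\overline\Gamma$ and small $\delta$,

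$$|y-p'|^2-r(p')^2\ge|y-p'|^2-\delta^4-\lambda|p'-q|^2=(1-\lambda)|p'-p|^2-2t\langle e(p),p'-p\rangle\ge0.$$

Thus $\operatorname{dist}(p',F)=r(p')$, and this distance is attained twice.

(b) Take the points of the body at depth at least $\delta$, with $\delta$ so small that they come within $h$ of all of $\Gamma$. Add the reflection of each such point in every supporting hyperplane within $h$ of it. No reflection is nearer to $p\in\Gamma$ than its original, and reflection in a supporting hyperplane at $p$ preserves the distance to $p$.

(c) Subdivide so that edges meet only at vertices. For each edge take the two parallel segments at distance $\delta\ll h$ that end on the circles of radius $h$ about its vertices. For small $h$ and $\delta/h$, a point of an edge is at least as near to that edge's pair as to any other. Symmetry gives two nearest points. ∎

For example, a concept with one of these boundaries, a uniform density, and class noise of rate $0<\rho<1/2$ is regular in both modes, provided that the concept has probability strictly between 0 and 1. From now on the problem is regular. Distance ties then have probability zero.

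## 3. Analysis of the acceptable instances

Write $P_t$ for probability given the history before step $t$. Constants $C$ may change from line to line. We use two conventions.

*Reference values.* Fix $t_0$ and, for $t\ge t_0$, clip the reference values so that

$$|u_{c,t}-\theta_c|\le t^{-1/3},\qquad |l_{c,t}-\theta_c|\le t^{-1/3}.\tag{4}$$

By Hoeffding's (1963) inequality, the probability that clipping ever changes the run tends to zero as $t_0\to\infty$. Our theorems are almost sure statements or asymptotic bounds, independent of $t_0$, on means of bounded quantities. We may therefore assume (4). We do so everywhere except in Lemma 6.

*Domination.* Suppose each step supplies at most one trial, and each trial succeeds with probability at least $q$ given the past and the identity of the trial. Then the outcomes dominate independent Bernoulli($q$) variables indexed by the trials. To see this, thin each success at random so that its conditional probability is exactly $q$, and use fresh variables for trials that never occur. The corresponding statement with "at most" also holds.

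### 3.1. The geometry of a test

**Lemma 1.** *Let $K$ be compact with $K^\epsilon\subset G$. There is a $p>0$ such that, at every step and for every saved $y\in K$:*

*(i) $P_t(y\text{ is tested},\ |X_t-y|\le\epsilon,\ Y_t=c)\ge p\,P_t(y\text{ is tested})$ for both $c$;*

*(ii) $P_t(y\text{ is tested})\ge p$ if no acceptable instance is within $2\epsilon$ of $y$.*

*Proof.* A point $x$ tests $y$ when the open ball about $x$ of radius $|x-y|$ contains no acceptable instance. If a random rank $i$ is used, the condition is instead that this ball contains fewer than $i$ saved instances. The ball shrinks as $x$ moves toward $y$. Given the rank, the set $V$ of points that test $y$ is therefore star-shaped about $y$.

Contracting $V\cap G$ toward $y$ by the factor $\epsilon/\operatorname{diam}G$ maps it into $V\cap B(y,\epsilon)$. Now (i) follows, because $f$ is bounded above and $f,\eta_+,\eta_-$ are bounded below on $K^\epsilon$.

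For (ii), if some instance is acceptable then $B(y,\epsilon)\subset V$. Otherwise $x$ fails to test $y$ with probability equal to the fraction of saved instances nearer to $x$ than $y$ is. Each of them is nearer on at most half the volume of $B(y,\epsilon)$. ∎

The next lemma shows that a sufficiently dense acceptable set makes tests informative, whatever else has been accepted.

**Lemma 2.** *Let $F$ be as in (R3). There are $\delta,\gamma>0$ with $F^\delta\subset G$ and the following property. If at step $t$ each point of $F$ is within $\delta$ of an acceptable instance, then every saved $y\in F^\delta$ satisfies*

$$P_t\big(y\text{ is tested},\ Y_t=g(y)\big)\ge(\theta_{g(y)}+\gamma)\,P_t(y\text{ is tested}).$$

*Proof.* Choose $r$ with $F^{2r}\subset G$, and let $\gamma_0$ be the constant of (R2) on this set.

We claim that for each $a>0$ the following holds when $\delta\le r$ is small. If $y\in F^\delta$, $x\in G$, and $|x-y|\le\operatorname{dist}(x,F)+\delta$, then every $x'\in[y,x]\cap G$ with $g(x')\ne g(y)$ satisfies $|x-x'|\le a$.

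Otherwise let $\delta\to0$ and pass to limits. We obtain a nearest point $y\in F$ of $x$, and a point $x'\in[y,x)$. By (R3) and compactness, $x'$ has a nearest point in $F$ of the class opposite to $g(y)$. This is impossible, since $y$ is its unique nearest point.

Now let $V$ be the set of points that test $y$, and put $c=g(y)$. Each $x\in V$ satisfies $|x-y|\le\operatorname{dist}(x,F)+\delta$. So a ray from $y$ meets $V\cap G_{-c}$ in a set of diameter at most $a$. In polar coordinates, this set contributes at least $-a\|f\|_\infty(\operatorname{diam}G)^{d-1}$ to the ray's share of $\int_V(\eta_c-\theta_c)f$. If the set is nonempty, then $V$ also contains the initial length $r$ of the ray, which contributes at least $\gamma_0^2r^d/d$.

Choose $a$ so that the possible loss is at most half of this gain. Integrating over rays gives

$$\int_V(\eta_c-\theta_c)f\ge\tfrac12\gamma_0\,\mu\big(V\cap B(y,r)\big).$$

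By Lemma 1(i), the right side is at least $\gamma\mu(V)$ for a constant $\gamma>0$. ∎

### 3.2. Coverage lemma

Fix $F,\delta,\gamma$ as in Lemma 2. Both numbers may be decreased, and we take $\gamma\le\min_c\theta_c$. Choose distinct *sites* $o_1,\dots,o_N\in F$ that come within $\delta/2$ of every point of $F$. Choose $\epsilon\le\delta/32$ so that the sites are more than $6\epsilon$ apart.

**Definition.** A step is *covered* if each site has an acceptable instance within $4\epsilon$. It is *guarded* if each site has one within $\delta/2$.

Covered steps are guarded, and Lemma 2 applies at guarded steps.

**Lemma 3.** *The number $U_n$ of uncovered steps among the first $n$ satisfies $EU_n\le C\exp(Cz_n^2)$.*

*Proof.* We measure progress at each site and construct a modified data stream under which progress is fast. We then show that the real stream imitates it with probability at least $\exp(-Cz_n^2)$.

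*Scores.* Put $b=\gamma/2$. The *score* of an instance with label $c$ is $\sigma=s-(\theta_c+b)k$. A success raises it by an amount in $[b,1]$, and a failure lowers it by at most 1. Discard finitely many initial steps so that all reference values are within $\gamma/4$ of their limits. For an instance with critical value $z'$,

$$\sigma\ge z'^2/\gamma\ \Rightarrow\ \text{acceptable},\qquad \text{poor}\ \Rightarrow\ \sigma<-b\kappa^2z'^2.\tag{5}$$

The first implication follows from $s-ku\ge\sigma+\gamma k/4\ge\sqrt{\sigma\gamma k}$. For the second, put $w=kl-s\le kl$. Then (2) gives $w>\kappa z'\sqrt{wb}$, and $\sigma\le-w$.

Divide the remaining steps into at most $1+\log_2(z_n/z_1)$ intervals, on each of which $z/2\le z_t\le z$ for some $z\in[z_1,z_n]$. It suffices to treat one interval. No constant below depends on $z$. Put $H=z^2/\gamma$ and $H'=b\kappa^2z^2/4$, and choose a constant $\Lambda\ge2$ with $\Lambda H'\ge H+3$.

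*Progress at a site.* Consider the instances saved during this interval and still stored.

- An *anchor* of site $j$ is a sound instance within $2\epsilon$ of $o_j$. Its value is $\Lambda(\sigma+H')$.
- A *helper* of site $j$ is a noisy instance within $\epsilon$ of $o_j$ that has $\sigma\ge0$. Its value is $\min(1+\sigma,H+2)$.

Let $V_j$ be the largest of these values and zero. If $V_j>0$, choose a *leader* that attains it, and let $T_j$ be the event that the current step tests the leader. If $V_j=0$, let $T_j$ be the sure event. Call $j$ *secure* if $V_j\ge V^*=\Lambda(H+H')$. By (5), the leader of a secure site is an acceptable anchor. For a constant $p\in(0,1)$ the following hold.

(A) $V_j$ cannot decrease outside $T_j$, and decreases by at most $\Lambda$ on $T_j$. If the leader is an anchor whose score changes by $\xi$, the new value of $V_j$ is at least $V_j+\Lambda\xi$. These statements include the case in which the leader is lost. By (5), an anchor is dropped only if its value becomes negative, and a helper is lost only from a value below 2.

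(B) There is an event $E_j\subset T_j$ with $P_t(E_j)\ge pP_t(T_j)$ on which $V_j$ increases by at least $b$. There are three cases.

- If $V_j=0$, ask that $X_t$ fall in $B(o_j,\epsilon)$ and be saved. Its probability is bounded below, because both labels have conditional probability bounded below there.
- If the leader is an anchor, or a helper with $\sigma<H$, ask for a successful test by a point within $\epsilon$ of it.
- If the leader is a helper with $\sigma\ge H$, ask for a failed test by a point within $\epsilon$ of it. The helper is acceptable, so it is the predictor. The new point is saved as an anchor of value $\Lambda H'\ge V_j+1$.

Lemma 1(i) gives the probability bound in the last two cases. If $j$ is secure, all instances tested on $E_j$ lie within $4\epsilon$ of $o_j$, so no other leader is tested.

(C) At an uncovered step some insecure site has $P_t(T_j)\ge p$, by Lemma 1(ii).

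*A potential.* Let $\alpha=\gamma/(4\Lambda)$ and

$$\varphi(v)=\alpha^{-1}\log\big(1+e^{-\alpha(v-V^*)}\big),\qquad \psi(v)=-\varphi'(v)=\frac1{1+e^{\alpha(v-V^*)}}.$$

Then $0\le\varphi''\le\alpha\psi$ and $\psi(v-\Lambda)\le e^{\alpha\Lambda}\psi(v)$. Also $\psi(v)\ge1/3$ for $v\le V^*+1$. Define weights, starting from $j=N$, by $w_jb/3=2+\Lambda\sum_{i>j}w_i$. Put

$$\Phi=\sum_jw_j\varphi(V_j),\qquad\text{so that}\quad 0\le\Phi\le Cz^2.$$

Choose a constant $\ell>0$ with $\Lambda\psi(V^*+\ell-\Lambda)\sum_iw_i\le1$. Call $j$ *active* if $V_j\le V^*+\ell$. Let $q$ be the largest $P_t(T_j)$ over active sites, or zero if there are none.

*Claim 1. At a covered step the expected change in $\Phi$ is at most $C_1q$.*

An active site contributes at most $w_j\Lambda q$. An inactive site is led by an anchor. When that anchor is tested, (A) and Taylor's formula bound the change in $\varphi(V_j)$ by

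$$-\psi(V_j)\Lambda\xi+\tfrac12\alpha\Lambda^2e^{\alpha\Lambda}\psi(V_j)\le\psi(V_j)\Lambda(\gamma/4-\xi).$$

By Lemma 2, $\xi$ has conditional mean at least $\gamma/2$. Inactive sites therefore contribute nothing positive.

*Claim 2. There are constants $\lambda_1,\lambda_2>0$ such that, whenever $q>0$, some event $E$ with $P_t(E)\ge\lambda_1q$ lowers $\Phi$ by at least $\lambda_2$.*

List the active sites with the secure ones first and the insecure ones in increasing order. Choose $j$ to maximize $(p/4)^{\operatorname{pos}(j)}P_t(T_j)$, where $\operatorname{pos}$ is position in the list. Then $P_t(T_j)\ge(p/4)^Nq$, and the events $T_i$ of earlier sites have total probability at most $(p/2)P_t(T_j)$. Remove those events from $E_j$ to obtain $E$, which has the required probability.

If $j$ is secure, no other $V_i$ decreases on $E$. So $\Phi$ falls by at least the constant $w_jb\,\psi(V^*+\ell+1)$. If $j$ is insecure, its term falls by at least $w_jb/3$. The later active sites add at most $\Lambda\sum_{i>j}w_i$, and the inactive sites add at most 1. The net decrease is at least 1.

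*Change of measure.* Put $m_t=1$ at uncovered steps and $m_t=\min(1,2C_1q/\lambda_2)$ at covered steps. By (C), $m_t\le Cq$ always. Starting from any history in the interval, define a law $\tilde P$ for the rest of the interval by

$$\tilde P_t=(1-m_t)P_t+m_tP_t(\,\cdot\mid E).$$

By the two claims, under $\tilde P_t$ the expected change in $\Phi$ is at most $-\lambda_2m_t/2$. Hence $\tilde E\sum_tm_t\le Cz^2$. Moreover,

$$\operatorname{KL}(\tilde P_t\|P_t)\le\chi^2(\tilde P_t\|P_t)\le m_t^2/P_t(E)\le Cm_t.$$

Let $Z$ be the number of uncovered steps remaining in the interval. Since $Z\le\sum_t m_t$, these bounds and the chain rule give a constant $C_2$ with $\tilde EZ\le C_2z^2$ and $\operatorname{KL}(\tilde P\|P)\le C_2z^2$.

The event $A=\{Z\le2C_2z^2\}$ has $\tilde P(A)\ge1/2$. The data processing inequality gives $\tilde P(A)\log(1/P(A))\le\operatorname{KL}(\tilde P\|P)+\log2$. Therefore $P(A)\ge\frac14e^{-2C_2z^2}$.

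This holds from every history. Restart after each $\lfloor2C_2z^2\rfloor+1$ uncovered steps. The number of rounds is dominated by a geometric variable of mean $4e^{2C_2z^2}$. Summing over the intervals proves the lemma. ∎

### 3.3. Coverage is permanent

A single uncovered step can alter very many records. We therefore need more than the rarity of such steps.

**Theorem 1.** *Suppose $\liminf z_t^2/\log t=0$. For every compact $K\subset G$ and $r>0$, almost surely, at all but finitely many steps each point of $K$ is within $r$ of an acceptable instance.*

*Proof.* Take $F\supset K$ and $\delta\le r$. Let $n\to\infty$ along a sequence on which $z_n^2=o(\log n)$. It suffices to show that, with probability tending to one, every step after $n$ is guarded.

The following events have probability tending to one.

1. $U_n\le n^{0.01}$, by Lemma 3.
2. Each $B(o_j,\epsilon)$ receives at least $2n^{0.95}$ of the first $n$ points.
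3. For each $y\in F^\delta$ saved by step $n$ and each $k\ge n^{0.1}/2$, at least a fraction $\theta_{g(y)}+3\gamma/4$ of its first $k$ guarded tests, if they occur, carry the label $g(y)$. By Lemma 2, domination, and Hoeffding's inequality, the failure probability is at most $n\sum_{k\ge n^{0.1}/2}e^{-k\gamma^2/8}$.

Assume these events. As long as at most $n^{0.01}$ steps have been unguarded, such an instance with $k\ge n^{0.1}$ tests has seen the label $g(y)$ in at least a fraction $\theta_{g(y)}+\gamma/2$ of them. Since $z_n=o(\sqrt k)$, it is dropped if it is noisy. If it is sound, it is retained and acceptable.

Fix $j$, and put $B_j=B(o_j,\delta/2)$ and $\theta=\theta_{g(o_j)}$. We seek an instance in $B_j$ that is acceptable at every step $t>n$ for which steps $n+1,\dots,t-1$ are guarded. One such instance for each site proves the theorem, by induction on $t$.

A sound instance in $B_j$ with $n^{0.1}$ tests by step $n$ has this property. Suppose there is none. Then each instance in $B_j$ makes at most $2n^{0.1}$ predictions by step $n$.

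*Many sound instances are used.* At a covered step with $X_t\in B(o_j,\epsilon)$, the predictor lies in $B(o_j,6\epsilon)$. Thus at least $n^{0.85}/2$ distinct instances in that ball predict at covered steps.

Let $R$ count the covered steps up to $n$ whose predictor is a sound instance in $B_j$. At most $R$ of the distinct instances above are sound. Each noisy one was saved either at an uncovered step, or at a covered step with a sound predictor within $16\epsilon\le\delta/2$ of $o_j$. Hence $n^{0.85}/2\le2R+U_n$. It follows that at least $n^{0.7}$ distinct sound instances in $B_j$ predict at covered steps in $[\sqrt n,n]$.

*Many of them last.* Begin *following* a sound instance of $B_j$ at its first such prediction, and number these instances in order. Stop following it if it ceases to be acceptable or is tested at an unguarded step. A followed instance is tested only when it is the predictor, so no two share a test. By Lemma 2 and domination, there are independent Bernoulli($\theta+\gamma$) variables $\xi_{i,k}$ such that the $k$th followed test of the $i$th instance succeeds whenever $\xi_{i,k}=1$.

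Let $b=\gamma/2$ and $L=\lceil z_n^2/(b\gamma)\rceil+1$. Call row $i$ *lucky* if its first $L$ entries are 1 and, for every $m$, the next $m$ entries sum to at least $(\theta+b)m$. A random walk with positive drift stays nonnegative with positive probability. So a row is lucky with probability at least $\theta^L/C=n^{-o(1)}$. With probability tending to one, at least $n^{0.6}$ of the first $n^{0.7}$ rows are lucky.

We check that an instance with a lucky row stays acceptable unless it is tested at an unguarded step. Let $z'\le z_n$ be its critical value, and define its margin by

$$M(s,k,u)=s-ku-z'\sqrt{ku(1-u)}.$$

If $M>0$, then $z'\sqrt{u(1-u)/k}<1-u$. A success therefore raises $M$ by at least $(1-u)/2\ge b/2$.

When following begins, $M>0$ and $k<n^{0.1}$. By (4), all later reference values for its class differ from the current one by at most $2n^{-1/6}$. While $k\le n^{0.1}+L$, substituting any of them changes $M$ by $o(1)$. The instance is thus acceptable and not poor throughout its first $L$ followed tests. After $m$ further tests, its margin at any later reference value is at least

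$$Lb/2-o(1)+\gamma m/4-z_n\sqrt m/2\ \ge\ Lb/2-o(1)-z_n^2/(4\gamma)\ >\ 0.$$

Finally, an unguarded step tests at most one acceptable instance. So at most $n^{0.01}$ of the lucky instances are interrupted by step $n$. Any remaining one has the required property. ∎

## 4. Tolerating noisy instances

### 4.1. The influence of noisy instances

In this subsection assume $\liminf z_t^2/\log t=0$. Fix a class $c$, a compact set $K$, and $r>0$ with $K^{2r}\subset G_c$. Let $\tau$ be the last step at which some point of $K^{2r}$ has no acceptable instance within $r/2$. It is almost surely finite by Theorem 1.

After step $\tau$, each $X_t\in K$ has an acceptable predictor in $K^r$. Also, an instance in $K^r$ can be tested only by points within $r$ of it. Otherwise star-shapedness would give a testing point at distance exactly $r$, although that point has an acceptable instance within $r/2$.

If $X_i$ is saved as a noisy instance in $K^r$, let $N_i$ be the number of $k$ for which it is acceptable at some step while having exactly $k$ tests. Otherwise put $N_i=0$. Each of its predictions is a test, so

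$$\#\{t\le n:X_t\in K,\ \hat Y_t\ne c\}\le\tau+\sum_{i\le n}N_i.\tag{6}$$

For $\omega<u$, put $v=u(1-u)$ and

$$m(\omega,u,z)=\sum_{k\ge1}P\big(\operatorname{Bin}(k,\omega)>ku+z\sqrt{kv}\big).$$

Hoeffding's inequality and $\int_0^\infty e^{-a\sqrt x}dx=2/a^2$ give

$$m(\omega,u,z)\le e^{-2vz^2}\sum_{k\ge1}e^{-4(u-\omega)z\sqrt{vk}}\le\frac{e^{-2vz^2}}{8vz^2(u-\omega)^2}.\tag{7}$$

**Lemma 4.** *Suppose $\eta_{-c}\le\omega$ on $K^{2r}$ and $\omega<u<\theta_{-c}$. For each sufficiently large fixed $t_1$,*

$$E\Big[\sum_{i\le n}N_i\,;\ \tau<t_1\Big]\le O(1)+\mu(K^r)\,\omega\sum_{i\le n}m(\omega,u,z_i).$$

*Proof.* Take $t_1$ so that the reference values of class $-c$ exceed $u$ from then on. A test of a noisy instance in $K^r$ by a point within distance $r$ succeeds with conditional probability at most $\omega$. On $\{\tau<t_1\}$, all its tests from step $t_1$ onward are of this kind.

For $i\ge t_1$, the probability that $X_i$ is noisy and lies in $K^r$ is at most $\mu(K^r)\omega$. Domination then gives the $i$th term of the bound. Each of the finitely many earlier instances contributes at most $t_1+\sum_kP(t_1+\operatorname{Bin}(k,\omega)>ku)$, which is finite. ∎

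We always apply this lemma by letting $n\to\infty$ and then $t_1\to\infty$. The event $\{\tau\ge t_1\}$ contributes at most its probability to any of our averages.

**Lemma 5.** *Suppose $z_t\le z$ for all $t$, and let $k>z^2\theta_{-c}/\theta_c$ be an integer. If $K$ is a ball and $\eta_{-c}\ge\omega_0$ on $K^{2r}$, then $\liminf D_n\ge\lambda\omega_0^{k+1}$, where $\lambda>0$ depends only on $\mu$, $K$, and $k$.*

*Proof.* Put $h=n^{-1/d}$. For $n/4<i\le n/2$, let $A_i$ be the following event. The point $X_i$ lies in $K$. The ball $B(X_i,h)$ contains exactly $k+1$ other points among $X_1,\dots,X_n$, all arriving after step $n/2$. The $j$th of them to arrive lies at a distance between $4^{-j}h/2$ and $4^{-j}h$ from $X_i$.

Each shell has probability at least $1/(Cn)$, and the ball has probability at most $C/n$. Thus

$$P(A_i)\ge\mu(K)\binom{\lfloor n/2\rfloor}{k+1}(Cn)^{-k-1}(1-C/n)^n,$$

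which is bounded below. On $A_i$, each of these $k+1$ points has $X_i$ as its nearest predecessor, and so tests $X_i$ if it is stored.

Let $A_i'$ be the event that $Y_i=-c$ and none of the first $k$ tests of $X_i$ by points within distance $r$ fails. Condition on all locations and on the randomness used for ranks. Whether a step tests $X_i$ then depends only on earlier labels. Hence $P(A_i'\mid A_i)\ge\omega_0^{k+1}$.

On $A_i\cap A_i'\cap\{\tau<n/4\}$, either $\hat Y_i=-c$, or $X_i$ is saved and passes its first $k$ tests. In the second case it is acceptable by (3) and (4), and at its next test it predicts $-c$ at a point of $G_c$. Each disagreement with $g$ is counted at most twice in this way. Sum over $i$, and note that $P(\tau\ge n/4)\to0$. ∎

### 4.2. Small disjuncts

**Lemma 6.** *If $z_t^2\ge a\log t$ for some $a>0$ and all large $t$, then in either mode and every dimension there is a regular problem with $\liminf D_n>0$.*

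*Proof.* Let $X$ be uniform on two open unit balls $B_-,B_+$ with centers 10 apart. Let $S$ be a small open ball centered at distance $1/2$ from the center of $B_-$. Put $G_+=B_+\cup S$ and $G_-=B_-\setminus\overline S$, and add class noise of rate $\rho$. We take $S$ and $\rho$ small in terms of $a$ and $d$. The problem is regular: in (R3), use the points of $G$ at distance at least $h$ from $\partial G$, for small $h$.

*An opening of positive probability.* Let all random ranks equal 1, and let the stream begin as follows.

1. There are $L_0+1$ negative points in $B_-$. The first, $y_-$, is within $1/100$ of its center.
2. There is one positive point $y_+\in B_+$.
3. There are $L$ negative points in $B_-$.
4. There are $L+L_0$ positive points in $B_+$, each having $y_+$ as its nearest predecessor.

We take $L_0$ large, and then $L$ much larger. In the first three stages only $y_-$ and $y_+$ are saved. Every step after the first tests $y_-$, and none tests $y_+$. In the last stage $y_+$ passes a test at every step, and $u_{+,t}\le0.6$. By (3), it is acceptable after a number of steps that does not depend on $L$. From then on $y_-$ is not tested during the opening.

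We check that $y_-$ is never dropped. This is clear in majority mode. In frequency mode, suppose it has $j\ge1$ failures after a test at step $t$. Then $l\le1-j/t$, so $kl-s\le j(t-k)/t$. This is at most $1/L_0$ before the last stage, and is $O(1/L)$ during it. If $kl>s$, however, then $\sqrt{kl(1-l)}\ge\sqrt{sj/t}\ge1/2$. So (2) fails.

After the opening the class counts are equal. Each of $y_\pm$ has at least $L$ successes and a number of failures bounded independently of $L$. All other saved instances are positive and lie in $B_+$.

*The trap.* Call a later step *normal* if $u_{\pm,t}\ge0.4$, both $y_\pm$ are acceptable, and no instance saved after the opening is acceptable. At a normal step IB3 predicts $-$ throughout $B_-$ and $+$ throughout $B_+$. Tests of $y_\pm$ succeed with conditional probability at least $0.9$.

An instance saved at a normal step is either negative in $B_+$ or positive in $B_-$. At normal steps, tests of the first kind of instance succeed with probability $\rho$. An instance of the second kind is tested by every point of some cap of $B_-$ of height $1/3$, because $y_-$ is the only acceptable instance in $B_-$. In both cases the conditional probability of success is at most $\omega=\rho+C_d\,\mu(S)$.

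If there is a first abnormal step, then one of three things has happened.

- A reference value has left $[0.4,0.6]$.
- The accuracy of $y_-$ or $y_+$ has fallen below $0.8$.
- An instance saved at a step $i>2L$ has reached a record with $k\ge z_i^2/2$ and $s\ge k/3$, as (1) and (3) require.

Given the opening, the first two have probability tending to zero as $L\to\infty$, by Hoeffding's inequality. For $\omega$ small enough in terms of $a$, the third has probability at most

$$\sum_{i>2L}\ \sum_{k\ge z_i^2/2}2^k\omega^{k/3}\le\sum_{i>2L}i^{-2}.$$

Thus, with positive probability, every step after the opening is normal. On that event all of $S$ is misclassified forever. ∎

### 4.3. Convergence theorems for the IB3 algorithm

**Theorem 2.** *In either mode and every dimension, IB3 is consistent on all regular problems if and only if*

$$z_t\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{z_t^2}{\log t}=0.\tag{8}$$

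*If the schedule is bounded, then $\liminf\mathcal E_n>0$ on every regular problem.*

*Proof.* Assume (8). By (6), (7), and Lemma 4, the mean frequency of disagreements on any compact $K\subset G_c$ tends to zero. Compact sets exhaust $G$, so $D_n\to0$.

If the schedule is bounded, Lemma 5 gives $\liminf D_n>0$. Since $D_n\le P(\Delta(X)\le a)+\mathcal E_n/(2a)$ for every $a>0$, also $\liminf\mathcal E_n>0$. If the second condition of (8) fails, apply Lemma 6 and the same inequality. ∎

**Theorem 3.** *Let $z_t=z$ be constant, and let the problem be regular.*

*(a) If $\eta_+$ is continuous on $G$ and $v=\theta_+\theta_-$, then*

$$\limsup\mathcal E_n\le\frac{e^{-vz^2}}{z\sqrt{2v}}.$$

*(b) Suppose $\theta_\pm=1/2$ and $\eta_{-c}=\rho\le1/64$ on $G_c$ for both $c$. Suppose $z^2$ is not an integer, and put $\nu=\lfloor z^2\rfloor+2$. Then*

$$\lambda\rho^\nu\le\liminf\mathcal E_n\le\limsup\mathcal E_n\le C\rho^\nu,$$

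*where $C$ depends only on $z$, and $\lambda>0$ does not depend on $\rho$.*

*Proof.* (a) Cover all but an arbitrarily small part of the probability by finitely many disjoint closed cubes in $G$, on neighborhoods of which $\eta_+$ is nearly constant. The limiting disagreement frequency on a cube $K$ is at most $\mu(K)$. By (6) and Lemma 4 it is also at most $\mu(K^r)m(\omega,u,z)$. Apply (7), let $r\to0$ and $u\to\theta_{-c}$, and refine the cubes. This gives

$$\limsup\mathcal E_n\le E\Big[2\Delta(X)\min\Big(1,\frac{e^{-2vz^2}}{8vz^2\Delta(X)^2}\Big)\Big].$$

Now use $\min(1,x)\le\sqrt x$.

(b) Here $\mathcal E_n=(1-2\rho)D_n$. The lower bound is Lemma 5 with $k=\nu-1$. For the upper bound, choose $u\in(1/3,1/2)$ so near $1/2$ that (3) forces $s\ge\nu-1$. Then

$$m(\rho,u,z)\le\sum_{k\ge1}2^k\rho^{\max(\nu-1,\,k/3)}\le3\cdot8^{\nu-1}\rho^{\nu-1}.\tag{9}$$

Apply (6) and Lemma 4, and exhaust $G$ by compact sets. ∎

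## 5. Storage requirements

Even an optimal classifier errs on a positive fraction of noisy data, so IB3 saves linearly many instances. Its memory stays small only if they receive enough tests to be dropped.

**Lemma 7.** *Fix a measurable set $K$ and an integer $J\ge1$. For nonempty $A\subset\{X_1,\dots,X_n\}$, call $i\le n$ starved if $X_i\in K$ and fewer than $J$ indices $t\in(i,n]$ satisfy $X_t\in K$ and $|X_t-X_i|\le\operatorname{dist}(X_t,A)$. With probability at least $1-1/n$, for all $A$ simultaneously, at most $C_dJ|A|\log(en/|A|)$ indices are starved.*

*Proof.* Fix the $M$ indices of $A$ and condition on their points. Divide $K$ into at most $C_dM$ pieces, first by the nearest $a\in A$ and then by cones with apex $a$ and angular diameter at most $\pi/3$. If $x,x'$ are in the same piece and $|x'-a|\le|x-a|$, then $|x-x'|\le|x-a|$. So a starved point outside $A$ has fewer than $J$ later points in its piece that are farther from $a$.

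Condition on which points fall in which pieces. By the independence of relative ranks (Rényi, 1962), these events are independent. The event for the $m$th last point of a piece has probability at most $J/m$. By concavity of the logarithm, their number $Z$ has mean at most $C_dJM\log(en/M)$. Independence gives $Ee^Z\le e^{2EZ}$.

Apply Markov's inequality and take a union bound over the at most $(en/M)^M$ index sets and the $n$ values of $M$. Since $M\log(en/M)\ge\log n$, enlarging $C_d$ gives the result. ∎

**Theorem 4.** *(a) If (8) holds and $z_{2t}/z_t\to1$, then $\mathcal S_n\to0$ on every regular problem.*

*(b) In the setting of Theorem 3(b), $\limsup\mathcal S_n\le C\rho^\nu\log(1/\rho)$, where $C$ depends only on $d$, $z$, and $\kappa$.*

*Proof.* Compact sets exhaust $G$, so it suffices to count the instances stored in a compact $K$ with $K^{3r}\subset G_c$. Use Section 4.1 with $K^r$ in place of $K$, and work on $\{\tau<t_1\}$. Put $W=t_1+2\sum_{i\le n}N_i$.

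A sound instance is saved only when the prediction disagrees with $g$. By (6), at most $W$ sound instances are saved in $K$. Likewise, the set $A$ of instances in $K^r$ that are ever acceptable by step $n$ has at most $W$ elements.

After step $\tau$, the predictor of each $X_t\in K$ belongs to $A$. So an instance in $K$ that is saved after $\tau$, and is still stored with fewer than $J$ tests, is starved. Let $w$ be the smaller of 1 and $E[W;\tau<t_1]/n$. By Lemma 7 and Jensen's inequality, the sound instances and the starved instances together contribute at most $C_dJw\log(e/w)+o(1)$ to $\mathcal S_n$.

Every other instance in $K$ that was saved after $t_1$ and is still stored is noisy and has survived its $J$th test. By (2) and domination, these contribute at most

$$\omega\,P\big(\operatorname{Bin}(J,\omega)\ge Ju-\kappa z_n\sqrt J/2\big).\tag{10}$$

For (a), take $J=\lceil\kappa^2z_n^2/(u-\omega)^2\rceil$. Then (10) is at most $e^{-J(u-\omega)^2/2}$, which tends to zero. Monotonicity and $z_{2t}/z_t\to1$ give $z_n\le Cz_i(n/i)^{1/8}$ for $i\le n$. Also $m(\omega,u,z_i)\le Cz_i^{-4}$ by (7). Lemma 4 therefore gives $w\le Cz_n^{-4}$, and $Jw\log(e/w)\to0$.

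For (b), take a constant $J$ with $Ju-\kappa z\sqrt J/2\ge\nu-1$. Then (10) is at most $2^J\rho^\nu$. Lemma 4 and (9) give $w\le C\rho^\nu+o(1)$. ∎

## 6. Discussion and summary

### 6.1. Consequences of the theorems

1. In majority mode with, for example, $z_t^2=\log\log(t+20)$, IB3 reaches the Bayes error on every regular problem and stores $o(n)$ instances in expectation. It makes one pass, never moves or relabels an instance, and has no distance scale or neighborhood size to tune.

2. Let $\alpha_t$ be the normal tail probability beyond $z_t$. Condition (8) says that $\alpha_t\to0$, but $\alpha_t$ is not $O(t^{-a})$ for any $a>0$. A Bonferroni correction makes the nonincreasing sequence $\alpha_t$ summable, and therefore destroys consistency on some regular problem.

3. Comparing accuracies with class frequencies changes what is learned. Under (8), frequency mode converges to the minimizer of balanced error. Its ordinary error stays above the Bayes error whenever $\eta_+(X)$ lies strictly between $P(Y=+)$ and $1/2$ with positive probability.

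4. Under class noise, IB1 has excess error $\rho(1-2\rho)$, and IB2 stores at least a fraction $\rho$ of the data. With balanced classes and a two-sided 90% interval ($z=1.645$), IB3 has excess error of order $\rho^4$. This is the order obtained by voting among seven nearest neighbors. Its storage fraction is $O(\rho^4\log(1/\rho))$. With a one-sided interval ($z=1.28$), the exponent is 3.

### 6.2. Limitations

Our theorems concern two classes and mean performance over the stream. They do not give convergence at every individual step. The constant in Lemma 3 is very large, so they also give no practical sample size.

The proof uses noise to create helpers, and so excludes noise-free regions. It uses (R3) to make tests near the boundary informative. We have not verified (R3) for every boundary of finite length, the class that Aha et al. treated for IB1. We do not know whether either assumption is necessary.

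### 6.3. Summary and future directions

On regular problems, the filter in IB3 achieves what it was designed for, provided that its confidence level grows slowly. Condition (8) states exactly how slowly. The natural next questions are whether (R3) can be removed, and which schedule satisfying (8) learns fastest.

## Notes

1. We assume that attributes are normalized in advance, so that the metric is fixed. We use the score interval, as in the restatement of IB3 by Wilson and Martinez (2000). We follow the text of Aha et al. in saving misclassified instances and scoring them only on later ones. Line 3 of their Table 5 shows the comparison reversed.

## References

Aha, D.W., & Kibler, D. (1989). Noise-tolerant instance-based learning algorithms. *Proceedings of IJCAI*, 794–799.

Aha, D.W., Kibler, D., & Albert, M.K. (1991). Instance-based learning algorithms. *Machine Learning, 6*, 37–66.

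Christiansen, E. (2013). An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676.

Cover, T.M., & Hart, P.E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Dasgupta, S., & So, G. (2024). Online consistency of the nearest neighbor rule. *Advances in Neural Information Processing Systems*. arXiv:2410.23644.

Györfi, L., & Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research, 22*.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research, 13*, 311–329.

Hanneke, S., Kontorovich, A., Sabato, S., & Weiss, R. (2021). Universal Bayes consistency in metric spaces. *Annals of Statistics, 49*.

Hart, P.E. (1968). The condensed nearest neighbor rule. *IEEE Transactions on Information Theory, 14*, 515–516.

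Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Kerem, O., & Weiss, R. (2023). On error and compression rates for prototype rules. *Proceedings of AAAI*. arXiv:2206.08014.

Kontorovich, A., & Weiss, R. (2015). A Bayes consistent 1-NN classifier. *Proceedings of AISTATS*. arXiv:1407.0208.

Littlestone, N., & Warmuth, M. (1986). *Relating data compression and learnability*. Unpublished manuscript.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand, 8*.

Stone, C.J. (1977). Consistent nonparametric regression. *Annals of Statistics, 5*, 595–620.

Wilson, D.L. (1972). Asymptotic properties of nearest neighbor rules using edited data. *IEEE Transactions on Systems, Man, and Cybernetics, 2*, 408–421.

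Wilson, D.R., & Martinez, T.R. (2000). Reduction techniques for instance-based learning algorithms. *Machine Learning, 38*, 257–286.

Wilson, E.B. (1927). Probable inference, the law of succession, and statistical inference. *Journal of the American Statistical Association, 22*, 209–212.
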